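\documentclass[10pt]{article}

\usepackage[letterpaper,textwidth=6in,textheight=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
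\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\bf Envelope Descent for Polynomial Chaos:\\
Quasi-Polynomial Identification of Modes of Arbitrary Degree
from Monte Carlo Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a response be close to an unknown combination of $s$ tensor Legendre
polynomials in $d$ variables, each of degree at most $p$ in every variable.
Known methods that identify these modes from independent random observations
either scan the $(p+1)^d$ candidates or pay a factor exponential in the total
degree.  We prove that $\exp(\operatorname{polylog}(sdp))$ observations and
operations suffice, for accuracy up to polynomially many digits.  The support,
the interaction order, and the individual degrees are unrestricted.  The result
holds for every Jacobi measure.  Observation noise and omitted modes, measured
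in mean square, are amplified only quasi-polynomially outside a set of inputs
of small probability.  At high degree the response can be exponentially smaller
than its terms on nearly the whole domain, so its size does not reveal the
terms directly.  The algorithm instead lowers an explicit upper envelope of all
terms.  A factorized generating kernel locates the modes that the envelope
touches, local tests certify them, and a least-squares fit removes them.  No
small-ball estimate for the response is needed, and the same proof covers
sparse expansions in biased binary inputs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sparse polynomial chaos expansion (PCE) describes a model response by a few
modes $\Psi_\alpha$ from a large candidate set, here
$\A=\{0,\ldots,p\}^d$.  Regression methods can find these modes from ordinary
Monte Carlo data, but they handle every candidate
\cite{BlatmanSudret,HamptonDoostan,RauhutWard}.  Sparse interpolation
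\cite{BenOrTiwari} and sparse harmonic transforms \cite{ChoiIwenVolkmer} avoid
the dictionary, but they need specially arranged evaluation points.

Deng and Yang \cite{DengYang} asked how the dominant modes can be read from
ordinary input--output data without a dictionary search.  Their coded Hankel
method evaluates a generating kernel that factorizes over the coordinates, and
they leave its sample complexity open.  Monte Carlo data present a basic
obstacle.  The Legendre mode $\Psi=\prod_{\ell\le d}\sqrt3\,\xi_\ell$ has
$\E\Psi^2=1$ but $\E|\Psi|=(\sqrt3/2)^d$.  Its empirical coefficient, which is
what the probes encode, is therefore almost zero until the number of
observations is exponential in $d$.  The best earlier worst-case algorithm that
we know for such data is that of Andoni, Panigrahy, Valiant, and Zhang
\cite{APVZ}.  It correlates the squared response with basis polynomials.  Its
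cost is polynomial in $s$ and $d$ but exponential in the total degree, which on
$\A$ can be $pd$.

This paper removes the exponential dependence on both the dimension and the
degree.  For Legendre, Chebyshev, and all other Jacobi expansions, an arbitrary
$s$-sparse support with coefficient magnitudes in $[2^{-b},1]$ is recovered from
\[
\exp\left(\log^{O(1)}(2sdpb)\right)
\]
noise-free independent observations, with as many operations
(Corollary~\ref{cor:exact}).  With noise or a weak tail, every term is
recovered to within a quasi-polynomial multiple of the error level on all but a
prescribed fraction of the inputs (Theorem~\ref{thm:jacobi}).  This is a
complexity theorem, and its constants are far too large for computation.

The starting point is that $\log|\Psi_\alpha|$ is a sum of independent
variables, as was used for a single monomial in \cite{ADHV}.  The logarithm of
the largest term of a sparse PCE is thus a maximum of affine functions of known
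features.  Max-affine regression has been studied recently in \cite{Zhou}, but
here the maximum is not observed.  For example, $((1+\xi_1)/2)^p$ has constant
Legendre coefficient $1/(p+1)$, yet it is at most $e^{-\sqrt p}$ with
probability at least $1-p^{-1/2}$.  Cancellation can hide every term on almost
the whole domain.  We therefore maintain an upper envelope of all terms and
search for modes in the envelope, which we can evaluate everywhere.  After
these modes are fitted and subtracted, the envelope is lowered.  The rare
observations that then exceed it show how to repair it while changing it only
on a small set.

Several ingredients are established.  The factorized kernel is modeled on that
of \cite{DengYang}.  Diakonikolas, Ren, and Zarifis \cite{DRZ} use moments of a
set contained in a half-space to drive a random walk whose steps cannot be
verified.  Moments that detect a distant subpopulation are familiar from
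list-decodable estimation \cite{DKS}.  Our tensor contraction adapts the
Gaussian reweighting of Barak, Kelner, and Steurer \cite{BKS}, and random
contractions also appear in \cite{Zhou}.  The isolation of a term by few
coordinates follows Wigderson and Yehudayoff \cite{WY}.  Tests for partial
multi-indices go back to \cite{KM} and are also used in \cite{APVZ}.

The contributions are the recovery theorem, the descent and repair of an
envelope under arbitrary cancellation, and a certification rule that keeps the
residual sparse throughout the descent.  Section~\ref{sec:model} introduces
envelopes, Section~\ref{sec:search} develops the spectral search,
Section~\ref{sec:descent} proves recovery for general product systems, and
Section~\ref{sec:jacobi} treats Jacobi expansions and the scope of the result.

\section{Sparse polynomial-chaos modes and their envelopes}
\label{sec:model}

This section fixes the hypotheses and proves two structural facts.  A bound on
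a sparse expansion gives a bound on its individual terms, and few multi-indices
are locally consistent with a small support.

\subsection{Polynomial-chaos model and admissible systems}

Let $\mu=\mu_1\otimes\cdots\otimes\mu_d$ be a probability measure on
$\Omega=\Omega_1\times\cdots\times\Omega_d$.  Let
$\psi_0^{(\ell)},\ldots,\psi_p^{(\ell)}$ be real functions on $\Omega_\ell$,
with $p\ge1$, and put
$\Psi_\alpha(\xi)=\prod_\ell\psi_{\alpha_\ell}^{(\ell)}(\xi_\ell)$.

\begin{definition}[Admissible system]
For an integer $L$, the system is \emph{$L$-admissible} if $d(p+1)\le e^L$ and
the following hold in every coordinate.
\begin{enumerate}[label=(H\arabic*)]
\item $e^{-L}\le|\psi_n|\le e^L$ on $\Omega_\ell$.
\item There are functions $\chi_n$ with $|\chi_n|\le e^L$ and
$\int\chi_n\psi_m\,d\mu_\ell=\delta_{nm}$.
\item $\Var_{\mu_\ell}\log|\psi_n/\psi_m|\ge L^{-2}$ for $n\ne m$.
\end{enumerate}
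\end{definition}

Jacobi systems become admissible with $L=O(\log(2dp))$ once observations very
close to a zero are discarded (Proposition~\ref{prop:admissible}).  In
Sections~\ref{sec:model}--\ref{sec:descent} the system is $L$-admissible, all
implied constants are absolute, and $L$ exceeds an absolute constant that is
chosen after all other constants.

An expansion $g=\sum_{\alpha\in\A}g_\alpha\Psi_\alpha$ is called \emph{sparse}
if $\supp g=\{\alpha:g_\alpha\ne0\}$ has at most $2^L$ elements.  Its largest
term is
\[
W_g(\xi)=\max_\alpha|g_\alpha\Psi_\alpha(\xi)|.
\]
An \emph{observation of $g$ at noise level $\varepsilon$} is a random pair
$(\xi,y)$ with $\xi\sim\mu$ and $|y-g(\xi)|\le\varepsilon$.  The error may
depend on $\xi$.  Algorithms receive independent copies of this pair and use
fresh copies at every stage.

We count real arithmetic operations, comparisons, exponentials, logarithms,
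uniform and Gaussian draws, and evaluations of $\psi_n$ and $\chi_n$.  The
one-dimensional means and Gram matrices of the functions $\psi_n$ and
$\log|\psi_n|$ do not depend on the data and are regarded as given.

For a set $I$ of coordinates, $\alpha_I$ is the \emph{pattern} of $\alpha$ on
$I$.  We write $\Psi_\alpha=\Psi_\alpha^{I}\Psi_\alpha^{-I}$ for the factors
inside and outside $I$, and $X_\alpha^I=\prod_{\ell\in I}
\chi_{\alpha_\ell}^{(\ell)}(\xi_\ell)$.  A set is \emph{small} if $|I|\le L$.
There are at most $e^{L^2}$ small sets, and for each of them
\begin{equation}
e^{-L^2}\le|\Psi_\alpha^I|\le e^{L^2},\qquad |X_\alpha^I|\le e^{L^2}.
\label{eq:small}
\end{equation}

\subsection{Envelopes and cancellation}

\begin{definition}[Envelope]
An \emph{envelope} is a positive function $U$ on $\Omega$ such that changing
one coordinate changes $\log U$ by at most $2L$.
\end{definition}

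Positive constants and the functions $|\Psi_\alpha|$ are envelopes, as are
positive multiples and finite maxima of envelopes.  Every envelope passed to an
algorithm below can be evaluated in $e^{O(L)}$ operations.

\begin{lemma}[Partial identification]
\label{lem:partial}
If at most $2^j$ of the real numbers $(a_\alpha)_{\alpha\in\A}$ are nonzero,
there are a set $I$ with $|I|\le j$ and a pattern $\gamma$ such that
\[
\Bigl|\sum_{\alpha:\,\alpha_I=\gamma}a_\alpha\Bigr|
\ge2^{-(j+1)^2}\max_\alpha|a_\alpha|.
\]
\end{lemma}

\begin{proof}
We may assume that the maximum is one.  The case $j=0$ is clear.  For $j\ge1$,
let $\bar\alpha_\ell$ be a most frequent degree in coordinate $\ell$ among the
nonzero terms.  If $|a_\alpha|<2^{-j-1}$ for all $\alpha\ne\bar\alpha$, the full
sum has modulus at least $1/2$, and $I=\emptyset$ works.  Otherwise choose
$\alpha$ and $\ell$ with $|a_\alpha|\ge2^{-j-1}$ and
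$\alpha_\ell\ne\bar\alpha_\ell$.  At most $2^{j-1}$ nonzero terms have degree
$\alpha_\ell$ in coordinate $\ell$.  Apply the induction hypothesis to these
terms and add $\ell$ to the resulting set.  The bound obtained is
$2^{-j^2-j-1}\ge2^{-(j+1)^2}$.
\end{proof}

\begin{theorem}[Transfer from the response to its terms]
\label{thm:transfer}
Put $Q=e^{6L^2}$.  For every sparse $g$ and every envelope $U$,
\[
\mu(W_g>QU)\le Q\,\mu(|g|>2U).
\]
\end{theorem}

\begin{proof}
For a small set $I$, group the terms by pattern as
$g=\sum_\gamma\Psi_\gamma^IF_\gamma$.  There are at most $2^L$ nonzero
$F_\gamma$, and they depend only on the coordinates outside $I$.  Put
$F_I^*=\max_\gamma|F_\gamma|$.  By Lemma~\ref{lem:partial} and
\eqref{eq:small}, the set $\{W_g>QU\}$ is covered by the sets
\[
E_I=\{W_g>QU,\ F_I^*\ge e^{-2L^2}W_g\}.
\]
Fix $\xi\in E_I$, and obtain $\xi'$ by resampling the coordinates in $I$.  By
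(H2), $F_\gamma(\xi)=\E[X_\gamma^I(\xi')g(\xi')]$.  Hence
\[
\E|g(\xi')|\ge e^{-L^2}F_I^*(\xi),\qquad
|g(\xi')|\le2^Le^{L^2}F_I^*(\xi).
\]
With probability at least $2^{-L-1}e^{-2L^2}\ge e^{-3L^2}$ we therefore have
\[
|g(\xi')|\ge\tfrac12e^{-L^2}F_I^*(\xi)>\tfrac12e^{3L^2}U(\xi)\ge2U(\xi').
\]
If $\xi\sim\mu$, then $\xi'\sim\mu$.  Thus
$\mu(E_I)\le e^{3L^2}\mu(|g|>2U)$, and summing over $I$ proves the claim.
\end{proof}

\subsection{The local hull of a support}

The search will produce many false candidates.  Subtracting all of them would
destroy sparsity, so we retain only candidates from the following set.  For
$\Sset\subset\A$, let $\hull(\Sset)$ consist of those $\alpha\in\A$ whose
pattern on every small set is also the pattern of some element of $\Sset$.

\begin{lemma}[Size and stability of the hull]
\label{lem:hull}
We have $\Sset\subset\hull(\Sset)$, and $\Tset\subset\hull(\Sset)$ implies
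$\hull(\Tset)\subset\hull(\Sset)$.  If $|\Sset|\le s$ and
\begin{equation}
L\ge\log_2(2s)\log_2(2d(p+1)),
\label{eq:L-hull}
\end{equation}
then $|\hull(\Sset)|\le2^L$.
\end{lemma}

\begin{proof}
The inclusions follow from the definition.  Identify $\alpha$ with the subset
$\{(\ell,\alpha_\ell)\}$ of a ground set of size $d(p+1)$, and put
$r=\lfloor\log_2s\rfloor+1\le L$.  On any $r$ coordinates the hull has at most
$s<2^r$ patterns, so it shatters no $r$ ground elements.  The Sauer--Shelah
lemma bounds its size by $(d(p+1)+1)^{r-1}\le2^L$.
\end{proof}

\section{Spectral search for a mode below an envelope}
\label{sec:search}

We now encode each mode by its logarithmic modulus and move a trial code toward
an unknown one.  The steps are not verified.  Each succeeds with
inverse quasi-polynomial probability, and only $O(L)$ of them are needed.

\subsection{Logarithmic codes and the generating kernel}

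Put $\lambda_{\ell,n}=\log|\psi_n^{(\ell)}|-\E\log|\psi_n^{(\ell)}|$.  Let
$H_\ell$ be the span and $\Cset_\ell$ the convex hull of
$\lambda_{\ell,0},\ldots,\lambda_{\ell,p}$.  The sum $H=\bigoplus_\ell H_\ell$
is orthogonal in $L^2(\mu)$ and has dimension at most $e^L$.  The polytope
$\Cset=\sum_\ell\Cset_\ell$ contains the codes
\[
w_\alpha=\sum_\ell\lambda_{\ell,\alpha_\ell}
=\log|\Psi_\alpha|-\E\log|\Psi_\alpha|.
\]
For $w\in\Cset$ we have $|w_\ell|\le2L$, and $e^w$ is an envelope.  The
diameter of $\Cset$ is at most $4L\sqrt d\le e^L$.

Let $k\ge L$ be an integer.  Suppose that $w,w^*\in\Cset$ have distance
$\sigma\ge4Lk$, and put $v=(w^*-w)/\sigma$.  Then
\begin{equation}
v=\sum_\ell v_\ell,\qquad \E v_\ell=0,\qquad
\sum_\ell\norm{v_\ell}^2=1,\qquad |v_\ell|\le1/k.
\label{eq:v}
\end{equation}
Bernstein's inequality bounds the probability that a sum of independent
centered variables, bounded by $a$ and of total variance at most $V$, exceeds
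$t$ by $\exp(-t^2/(2V+2at/3))$.  With $q=\sum_\ell v_\ell^2$, it gives
\begin{equation}
\Pp(\pm v>t)\le e^{-4t^2/9}\quad(0\le t\le2\sqrt k),\qquad
\Pp(|q-1|>\tfrac12)\le2e^{-k^2/10}.
\label{eq:bernstein}
\end{equation}

Fix $B=10^{11}$ and $\theta=e^{-B-13}$.  An event $A$ determined by an
observation is \emph{informative for $v$ at order $k$} if one of the following
holds:
\begin{enumerate}[label=(\alph*)]
\item $\Pp(A)\ge e^{-k}$ and $\Pp(A\cap\{v>3\sqrt k\})\le e^{-2000k}$;
\item $\Pp(A)\ge e^{-Bk}$ and $\Pp(v>8\sqrt k\mid A)\ge e^{-k}$.
\end{enumerate}
Thus $A$ has either too little or too much mass in the direction $v$.  Define
the kernel and its transform by
\[
K_z=\prod_{\ell=1}^d(1+zv_\ell),\qquad
G(z)=\E[\one_AK_z]=\sum_{j\ge0}m_jz^j.
\]

\begin{lemma}[A large coefficient of high order]
\label{lem:coefficient}
If \eqref{eq:v} holds and $A$ is informative for $v$ at order $k$, then
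$\sqrt{j!}\,|m_j|\ge\theta^j$ for some $j$ with $k\le j\le k/\theta^2$.
\end{lemma}

\begin{proof}
Products of the $v_\ell$ over distinct sets of coordinates are orthogonal.
Hence $\sqrt{j!}\,|m_j|\le1$ and $\E|K_z|^2\le e^{|z|^2}$.  For complex $z$
with $|z|\le42\sqrt k$ we have $|z|^j/\sqrt{j!}\le(70\sqrt{k/j})^j$.  If the
conclusion fails, every term $m_jz^j$ with $j\ge k$ is therefore at most
$(70\theta)^j$ in modulus.  The part $P$ of $G$ of degree less than $k$ then
satisfies
\begin{equation}
|G(z)-P(z)|\le e^{-(B+7)k},\qquad |z|\le42\sqrt k.
\label{eq:truncation}
\end{equation}
We use the Bernstein--Walsh estimate: a polynomial of degree at most $k$ that
is bounded by one on $[-1,1]$ is bounded by $(2|\zeta|+1)^k$ at every complex
$\zeta$.  We also use $x-x^2\le\log(1+x)\le x-x^2/3$ for $|x|\le1/2$, which
gives
\begin{equation}
e^{zv-z^2q}\le K_z\le e^{zv-z^2q/3},\qquad0\le z\le42\sqrt k.
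\label{eq:kernel}
\end{equation}

In case (a), let $21\sqrt k\le z\le42\sqrt k$.  Where $v\le3\sqrt k$ and
$q\ge1/2$, we have $K_z\le e^{-10k}$.  The Cauchy--Schwarz inequality on the
rest of $A$ gives
\[
0\le G(z)\le e^{-10k}+e^{882k}\bigl(e^{-2000k}+2e^{-k^2/10}\bigr)^{1/2}.
\]
Hence $|P|\le e^{-7k}$ on this interval.  Extrapolation to the origin gives
$\Pp(A)=P(0)\le7^ke^{-7k}<e^{-k}$, a contradiction.

In case (b), use $|K_{\ii t}|\le e^{t^2q/2}$ for real $t$.  Splitting according
to whether $q\le3/2$ and applying \eqref{eq:truncation}, we obtain
$|P(\ii t)|\le2e^k\Pp(A)$ for $|t|\le\sqrt k$.  Hence
$|P(3\sqrt k)|\le2e^{3k}\Pp(A)$.  But \eqref{eq:bernstein} and
\eqref{eq:kernel} give
\[
G(3\sqrt k)\ge e^{10k}\bigl(e^{-k}\Pp(A)-2e^{-k^2/10}\bigr)\ge e^{8k}\Pp(A),
\]
which contradicts \eqref{eq:truncation}.
\end{proof}

The lower bound $j\ge k$ is what makes $\theta$ an absolute constant, although
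$A$ is rare.  This gives a constant-factor improvement in each step.

\begin{proposition}[One random step]
\label{prop:step}
There are an absolute constant $c>0$ and a procedure $\mathrm{Step}(w,A,k)$
that uses $e^{O(kL)}$ operations and samples of $(\xi,\one_A)$ and returns
$w'\in\Cset$ with the following property.  If $w,w^*\in\Cset$ have distance
$\sigma\ge4Lk$ and $A$ is informative for $(w^*-w)/\sigma$ at order $k$, then
\[
\Pp\bigl(\norm{w^*-w'}\le(1-c)\sigma\bigr)\ge e^{-O(k)}.
\]
\end{proposition}

\begin{proof}
Draw the order $j$ uniformly from $[k,k/\theta^2]$, and condition on its being
an order supplied by Lemma~\ref{lem:coefficient}.  Let $(\phi_i)$ be a union of
orthonormal bases of the $H_\ell$.  Define a tensor $T$ by
\[
T_{i_1\ldots i_j}=(j!)^{-1/2}\,\E[\one_A\phi_{i_1}\cdots\phi_{i_j}]
\]
when the factors belong to distinct coordinates, and by zero otherwise.
Bessel's inequality gives $\norm T_F\le1$, and
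$\langle T,v^{\otimes j}\rangle=\sqrt{j!}\,m_j$.

The empirical tensor $\widehat T$ from $N$ samples has mean-square Frobenius
error at most $e^{Lj}/N$.  For $N=\lceil16e^{Lj}\theta^{-2j}\rceil$, its error
is at most $\theta^j/2$ with probability at least $3/4$.  In that case
$|\langle\widehat T,v^{\otimes j}\rangle|\ge(\theta/4)^j\|\widehat T\|_F>0$.
Proposition~\ref{prop:contraction} then produces, with probability
$e^{-O(k)}$, a unit vector $a\in H$ with
$\langle a,v\rangle\ge\kappa:=\theta/8$.

Draw $h$ uniformly from $\{1,2,4,\ldots,2^{2L}\}$.  With probability at least
$1/(2L+1)$ we have $\sigma/2\le h\le\sigma$, and then
\[
\norm{w^*-w-\kappa ha}^2\le\sigma^2-2\kappa^2h\sigma+\kappa^2h^2
\le(1-\tfrac34\kappa^2)\sigma^2.
\]
Projection onto $\Cset$ does not increase this distance.  Let $w'\in\Cset$ be
within $\kappa^2/8$ of the projection of $w+\kappa ha$.  The Frank--Wolfe
method finds such a point in $e^{O(L)}$ operations, since its squared error
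after $n$ iterations is $O(\operatorname{diam}(\Cset)^2/n)$ \cite{Jaggi}.  The
claim holds with $c=\kappa^2/4$.
\end{proof}

\subsection{Location, discrete decoding, and calibration}

Put $n_0=\lceil L/c\rceil$.  Given an envelope $U=e^\Phi$, the procedure
$\mathrm{Locate}(U,k)$ starts from any $w\in\Cset$ and performs $n_0$
iterations.  Each iteration draws $\xi^0\sim\mu$, sets
\[
A=\{\Phi-w\le(\Phi-w)(\xi^0)\},
\]
and replaces $w$ by $\mathrm{Step}(w,A,k)$.  One of the $n_0+1$ iterates,
chosen uniformly, is returned.

\begin{proposition}[Locating a code below an envelope]
\label{prop:locate}
Let $\Lambda=w^*+b^*$ with $w^*\in\Cset$ and $b^*\in\mathbb R$, and suppose that
\[
\mu(\Lambda>\Phi)\le e^{-2000k},\qquad \mu(\Phi\le\Lambda+M)\ge4e^{-k}.
\]
With probability at least $e^{-O(kL)}$, the output of $\mathrm{Locate}(U,k)$
satisfies
\[
\norm{w^*-w}\le\max\{M/\sqrt k,\,4Lk\}.
\]
\end{proposition}

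\begin{proof}
Suppose that the current distance $\sigma$ exceeds this bound.  Put
$R=\Phi-w=(\Phi-\Lambda)+b^*+\sigma v$ and $r=M+b^*+2\sigma\sqrt k$.  By
\eqref{eq:bernstein}, $\mu(R\le r)\ge3e^{-k}$.  The probability that $\xi^0$
yields $\mu(A)<e^{-k}$ is at most $e^{-k}$.  Thus, with probability at least
$2e^{-k}$, both $R(\xi^0)\le r$ and $\mu(A)\ge e^{-k}$.  On
$A\cap\{\Lambda\le\Phi\}$ we then have $v\le M/\sigma+2\sqrt k\le3\sqrt k$, so
$A$ satisfies (a).  By Proposition~\ref{prop:step}, the iteration reduces the
distance by the factor $1-c$ with conditional probability at least $e^{-O(k)}$.
At most $n_0$ consecutive successes are needed.
\end{proof}

\begin{lemma}[Discrete decoding]
\label{lem:decode}
There is a procedure $\mathrm{Decode}(w,k)$ that returns any given $\alpha$
with $\norm{w-w_\alpha}\le4Lk$ with probability at least $e^{-64L^5k^2}$.
\end{lemma}

\begin{proof}
In each coordinate choose the degree $n$ minimizing
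$\norm{w_\ell-\lambda_{\ell,n}}$.  By (H3), a wrong degree contributes at least
$1/(4L^2)$ to $\norm{w-w_\alpha}^2$.  Hence at most $r=64L^4k^2$ degrees are
wrong.  Now overwrite a uniformly random coordinate by a uniformly random
degree, $r$ times.  At least one of the at most $e^{Lr}$ equally likely
sequences produces $\alpha$.
\end{proof}

A code carries no amplitude.  We supply one by raising it until it meets the
envelope at a sample point.

\begin{lemma}[Calibration]
\label{lem:calibrate}
Let $b$ be the minimum of a function $R$ over $N$ independent samples from
$\mu$.  Then $\mu(R<b)\le N^{-1/2}$, except with probability $e^{-\sqrt N}$.
For fixed $b'$, we have $b\ge b'$, except with probability $N\mu(R<b')$.
\end{lemma}

\begin{proof}
Choose $r$ with $\mu(R<r)\le N^{-1/2}\le\mu(R\le r)$.  Then
$\Pp(b>r)\le(1-N^{-1/2})^N$.  The second statement is a union bound.
\end{proof}

\section{Noise-robust envelope descent}
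\label{sec:descent}

One round of the descent has three stages: certification, refit, and repair.
Fix a noise level $\varepsilon>0$ and set
\[
k_0=L^3,\qquad k_1=400k_0,\qquad u=8000k_1,\qquad \eta=e^{-10000u}.
\]
Thus $u$ is a constant multiple of $L^3$, it is much larger than $\log Q$, and
$\eta/(2Q)\ge e^{-Bk_0}$.  A sparse expansion $g$ and an envelope $U$ form a
\emph{valid pair} if
\[
\mu(W_g>U)\le\eta,\qquad U\ge\varepsilon/\eta\quad\text{on }\Omega.
\]
A mode $\alpha$ is \emph{$t$-tight} if
$\mu(|g_\alpha\Psi_\alpha|>e^{-t}U)\ge e^{-t}$.

In the next three propositions, the algorithm knows the envelope and receives
observations of $g$ at noise level $\varepsilon$.  ``One can compute'' means
that it uses $e^{O(L^{11})}$ observations and operations and fails with
probability at most $e^{-L^3}$.  By Hoeffding's inequality, this budget
suffices to estimate the means of $e^{O(L^{11})}$ given variables, each bounded
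by $e^{L^2}$, to accuracy $\eta^2$ with failure probability $e^{-u}$.

\subsection{Certification of tight modes}

\begin{proposition}[Certification]
\label{prop:certify}
For a valid pair $(g,U)$, one can compute a set
$\Tset\subset\hull(\supp g)$ that contains every $u$-tight mode.
\end{proposition}

\begin{proof}
\emph{Candidates.}  For a $4u$-tight mode $\alpha$,
Proposition~\ref{prop:locate} applies with
$\Lambda=\log|g_\alpha\Psi_\alpha|$, $k=5u$, and $M=4u$.  Therefore
$\mathrm{Locate}(U,5u)$ followed by $\mathrm{Decode}(\cdot,5u)$ returns
$\alpha$ with probability at least $e^{-O(L^{11})}$.  Repetition gives a list
$\Dset$ of size $e^{O(L^{11})}$ that contains all $4u$-tight modes, except with
probability $e^{-u}$.

For $\beta\in\A$, let $\tau_\beta$ be the minimum of $U/|\Psi_\beta|$ over one
common set of $e^{20u}$ samples, rounded up.  Only the values with
$\beta\in\Dset$ are computed.  By Lemma~\ref{lem:calibrate}, except with
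probability $e^{-u}$,
\begin{equation}
\tau_\beta\ge|g_\beta|,\qquad \mu(\tau_\beta|\Psi_\beta|>U)\le e^{-10u}
\qquad(\beta\in\supp g).
\label{eq:tau}
\end{equation}

\emph{The test.}  Fix $\xi^\circ\in\Omega$.  For a small set $I$, put
$V(\xi)=e^{5L^2}U(\xi_I^\circ,\xi_{I^c})$.  This function does not depend on
$\xi_I$, and $e^{3L^2}U\le V\le e^{7L^2}U$.  Let $\clip$ denote truncation to
$[-1,1]$.  For $\alpha,\beta\in\Dset$, estimate
\[
t(I,\alpha,\beta)=\E\bigl[X_\alpha^I\,\clip(y/V)\,\varphi_\beta\bigr],
\qquad
\varphi_\beta=\clip\bigl(\tau_\beta\Psi_\beta^{-I}/V\bigr).
\]
Put $\alpha$ in $\Tset$ if, for every small $I$, some $\beta\in\Dset$ gives an
estimate of modulus at least $e^{-4u}$.

To analyze the test, fix $I$ and $\alpha$, and write
\[
F_\beta=g_\beta\Psi_\beta^{-I}/V,\qquad
F=\sum_{\beta:\,\beta_I=\alpha_I}F_\beta.
\]
Let $E$ be the set where $\tau_\beta|\Psi_\beta^{-I}|\le e^{-2L^2}V$ for all
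$\beta\in\supp g$.  Membership in $E$ does not depend on $\xi_I$, and
$\mu(E^c)\le2^Le^{-10u}$ by \eqref{eq:small} and \eqref{eq:tau}.  On $E$ we
have $\sum_\beta|F_\beta|\le1$ and $|g|\le V/2$.  Since $|y-g|\le\eta V$, the
quantity $y/V$ is not clipped there.  Integrating over $\xi_I$ with (H2) gives
\begin{equation}
\bigl|t(I,\alpha,\beta)-\E[\one_EF\varphi_\beta]\bigr|
\le e^{L^2}\bigl(\mu(E^c)+\eta\bigr)\le e^{-9u}.
\label{eq:test}
\end{equation}

\emph{Soundness.}  If $\alpha\notin\hull(\supp g)$, then $F=0$ for some small
$I$.  By \eqref{eq:test}, $\alpha$ is rejected.

\emph{Completeness.}  Let $\alpha$ be $u$-tight, so that $\alpha\in\Dset$, and
let $I$ be small.  The function $\widetilde g=\Psi_\alpha^IVF$ is a subsum of
$g$ that contains the mode $\alpha$.  Theorem~\ref{thm:transfer}, applied to
$\widetilde g$ and $e^{-u}U/Q$, gives
\[
\mu(|\widetilde g|>e^{-u}U/Q)\ge e^{-u}/Q.
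\]
Hence $|F|\ge e^{-u-14L^2}$ on a subset of $E$ of measure at least
$e^{-u-7L^2}$.  It follows that $\E[\one_EF^2]\ge e^{-3u-35L^2}$.  Some
$\beta\in\supp g$ therefore satisfies
\[
\E[\one_EFF_\beta]\ge2e^{-4u}.
\]
Since $|F|$ and $|F_\beta|$ are at most one on $E$, we get
$\mu(|F_\beta|>e^{-4u})\ge e^{-4u}$.  Moreover,
$|g_\beta\Psi_\beta|\ge U|F_\beta|$.  Thus $\beta$ is $4u$-tight and belongs to
$\Dset$.  On $E$ we have $\varphi_\beta=(\tau_\beta/g_\beta)F_\beta$.  By
\eqref{eq:tau} and \eqref{eq:test},
$|t(I,\alpha,\beta)|\ge2e^{-4u}-e^{-9u}$, and $\alpha$ is accepted.
\end{proof}

\subsection{Coefficient refit}

The next step needs no estimate of the conditioning of a design matrix.  It
makes the residual small, and Theorem~\ref{thm:transfer} then controls the
individual terms.

\begin{proposition}[Refit]
\label{prop:refit}
Let $(g,U)$ be valid.  Suppose that $\Tset$ contains every $u$-tight mode and
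that $|\Tset\cup\supp g|\le2^L$.  One can compute an expansion $h$ supported in
$\Tset$ such that
\[
\mu\bigl(W_{g-h}>Qe^{-u/2}U\bigr)\le e^{-2000k_1}.
\]
\end{proposition}

\begin{proof}
Take $N=\lceil e^{u/2}\rceil$ observations, and let $h$ minimize
$\sum_n|y_n-h(\xi_n)|^2/U(\xi_n)^2$ among expansions supported in $\Tset$.
Except with probability $2^LNe^{-u}$, every term of $g$ outside $\Tset$ is at
most $e^{-u}U$ at every sample.  The restriction of $g$ to $\Tset$ then has
weighted residuals at most $e^{L-u}$.  Consequently, every weighted residual of
$h$ is at most $\sqrt Ne^{L-u}\le e^{-u/2}$.

As $h$ varies, the sets $\{(\xi,y):|y-h(\xi)|>e^{-u/2}U(\xi)\}$ are unions of
two half-spaces in $|\Tset|+2$ fixed features.  Their VC dimension is
$O(2^L)$.  The $\epsilon$-net theorem \cite{BEHW} states that, for VC dimension
$D$, a sample of size $O((D\log(1/t)+\log(1/\delta))/t)$ meets every set of
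probability greater than $t$, except with probability $\delta$.  With
$t=e^{-u/3}$ and $\delta=e^{-u}$, it gives
$\Pp(|y-h|>e^{-u/2}U)\le e^{-u/3}$.  Since $\varepsilon\le e^{-u/2}U$, we have
$\mu(|g-h|>2e^{-u/2}U)\le e^{-u/3}$.  Theorem~\ref{thm:transfer} now bounds the
required measure by $Qe^{-u/3}\le e^{-u/4}=e^{-2000k_1}$.
\end{proof}

\subsection{Repair of the lowered envelope}

The refit lowers the envelope, but the exceptional probability rises from
$\eta$ to $e^{-2000k_1}$.  This loss would stop the descent after one round.
The next result reverses it while giving up only a small part of the gain in
height.

\begin{proposition}[Repair]
\label{prop:repair}
Let $g$ be sparse, and let $U_1\ge\varepsilon$ be an envelope with
$\mu(W_g>U_1)\le e^{-2000k_1}$.  One can compute an envelope $U_2$, the maximum
of $U_1$ and at most $e^L$ functions $e^{w+b}$ with $w\in\Cset$, such that
\[
\mu(W_g>Qe^LU_2)\le\eta,\qquad \mu(U_2\ne U_1)\le e^{-L^3}.
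\]
\end{proposition}

\begin{proof}
Put $\Phi=\log U_1$ and start with $U_2=U_1$.  Consider the uncovered
observations
\[
A=\{|y|>e^LU_2(\xi)\}.
\]
If the estimate of $\Pp(A)$ is at most $3\eta/(4Q)$, stop.  Then
$\mu(|g|>2e^LU_2)\le\Pp(A)\le\eta/Q$, and Theorem~\ref{thm:transfer} gives the
first conclusion.  Otherwise $\Pp(A)\ge\eta/(2Q)\ge e^{-Bk_0}$, and we generate
candidates as follows.
\begin{enumerate}[label=(\roman*)]
\item Run $\mathrm{Locate}(U_1,k_1)$.
\item Apply $\mathrm{Step}(\cdot,A,k_0)$ a uniformly random number of times
between $0$ and $n_0$, and call the result $w$.
\item With probability $1/2$, replace $w$ by $w_\beta$, where
$\beta=\mathrm{Decode}(w,k_1)$.
\item Let $b$ be the minimum of $\Phi-w$ over $\lceil e^{k_1/20}\rceil$
samples.
\end{enumerate}
We claim that, with probability at least $e^{-O(L^{11})}$, the candidate
satisfies
\begin{equation}
\Pp\bigl(|y|\le e^Le^{w+b}\mid A\bigr)\ge2^{-L}-e^{-k_0}.
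\label{eq:cover}
\end{equation}

On $A$ we have $|y|\le2^LW_g+e^{-L}|y|$, and hence $|y|\le e^LW_g$.  There is
thus a mode $\alpha\in\supp g$ for which
$\Lambda=\log|g_\alpha\Psi_\alpha|=w_\alpha+b^*$ satisfies
\begin{equation}
\Pp\bigl(|y|\le e^Le^\Lambda\mid A\bigr)\ge2^{-L}.
\label{eq:true-cover}
\end{equation}
Choose $M$ such that
\begin{equation}
\mu(\Phi-\Lambda<M)\le4e^{-k_1}\le\mu(\Phi-\Lambda\le M).
\label{eq:quantile}
\end{equation}
The hypothesis on $U_1$ implies $M\ge0$.

By Proposition~\ref{prop:locate}, stage (i) gives, with probability at least
$e^{-O(L^4)}$, a code at distance $\sigma\le\max\{M/\sqrt{k_1},4Lk_1\}$ from
$w_\alpha$.  In stage (ii), write $v=(w_\alpha-w)/\sigma$ for the current code.
As long as $\sigma>4Lk_1$ and $\Pp(v>8\sqrt{k_0}\mid A)\ge e^{-k_0}$, the event
$A$ satisfies (b) at order $k_0$.  Proposition~\ref{prop:step} then reduces
$\sigma$ by the factor $1-c$ with probability at least $e^{-O(L^3)}$.  Hence,
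with probability at least $e^{-O(L^4)}$, every step succeeds and stage (ii)
stops when one of these two conditions first fails.  If $\sigma\le4Lk_1$ at
that time, Lemma~\ref{lem:decode} applies in stage (iii).  Altogether, with
probability at least $e^{-O(L^{11})}$, either $w=w_\alpha$ or
\begin{equation}
4Lk_1<\sigma\le M/\sqrt{k_1},\qquad
\Pp(v>8\sqrt{k_0}\mid A)<e^{-k_0}.
\label{eq:good-code}
\end{equation}

Put $b'=b^*+M/2$.  Under \eqref{eq:good-code} we have
$w+b'=\Lambda-\sigma v+M/2$.  Since $8\sqrt{k_0}=0.4\sqrt{k_1}$,
\begin{equation}
\Pp(w+b'<\Lambda\mid A)\le e^{-k_0}.
\label{eq:above}
\end{equation}
Moreover, $w+b'>\Phi$ requires $\Phi-\Lambda<M$ or $v<-\sqrt{k_1}/2$.  By
\eqref{eq:quantile} and \eqref{eq:bernstein},
\begin{equation}
\mu(w+b'>\Phi)\le4e^{-k_1}+e^{-k_1/9}\le e^{-k_1/10}.
\label{eq:below}
\end{equation}
Both \eqref{eq:above} and \eqref{eq:below} also hold when $w=w_\alpha$, because
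$M\ge0$.  By \eqref{eq:below} and Lemma~\ref{lem:calibrate}, $b\ge b'$ with
probability at least $1/2$.  Now \eqref{eq:true-cover} and \eqref{eq:above}
prove the claim.

Generate $e^{O(L^{11})}$ candidates, so that one satisfies \eqref{eq:cover}
except with probability $e^{-u}$.  Estimate the probability of the part of $A$
that each covers, select the best, and replace $U_2$ by $\max\{U_2,e^{w+b}\}$.
This multiplies $\Pp(A)$ by at most $1-2^{-L-1}$.  The procedure therefore
stops after at most $1+2^{L+1}\log(2Q/\eta)\le e^L$ additions.

Finally, by Lemma~\ref{lem:calibrate}, each candidate satisfies
$\mu(w+b>\Phi)\le e^{-k_1/40}=e^{-10L^3}$, except with probability
$\exp(-e^{10L^3})$.  A union bound covers all candidates, including those that
were selected.  Hence $\mu(U_2\ne U_1)\le e^{L-10L^3}$.
\end{proof}

\subsection{The algorithm and end-to-end recovery}

The complete method is as follows.

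\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=1.8cm]
\item Set $\widehat Y=0$ and $U=\max\{e^{Ld},\varepsilon/\eta\}$.
\item From observations of the residual, $y-\widehat Y(\xi)$, compute the
certified set $\Tset$ of Proposition~\ref{prop:certify}.
\item Compute the fit $h$ of Proposition~\ref{prop:refit} and add it to
$\widehat Y$.
\item Apply Proposition~\ref{prop:repair} to the new residual and
$U_1=Qe^{-u/2}U$.  Replace $U$ by $\max\{Qe^LU_2,\varepsilon/\eta\}$.
\item Perform Steps 2--4 a total of $\lceil e^{2L}\rceil$ times and return
$\widehat Y$.
\end{enumerate}
The algorithm aborts if a stage exceeds its stated budget.

\begin{theorem}[End-to-end recovery]
\label{thm:general}
Let the system be $L$-admissible, and let
$Y=\sum_{\alpha\in\Sset}c_\alpha\Psi_\alpha$ with $|\Sset|\le s$ and
$|c_\alpha|\le1$.  Assume \eqref{eq:L-hull} and $\log(1/\varepsilon)\le e^L$.
The algorithm uses $e^{O(L^{11})}$ operations and observations of $Y$ at noise
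level $\varepsilon$.  With probability at least $1-e^{-L^2}$, its output
$\widehat Y=\sum_\alpha\widehat c_\alpha\Psi_\alpha$ satisfies
\[
\mu\Bigl(\sum_{\alpha\in\A}|\widehat c_\alpha-c_\alpha|\,|\Psi_\alpha|
>e^{L^4}\varepsilon\Bigr)\le e^{-L^2}.
\]
\end{theorem}

\begin{proof}
Put $g=Y-\widehat Y$.  We show that, at the start of every round,
$\supp g\subset\hull(\Sset)$ and $(g,U)$ is valid.  This holds initially by
(H1).  Suppose that it holds at the start of a round whose three stages
succeed.  By Lemma~\ref{lem:hull}, $\Tset\subset\hull(\Sset)$, and this hull
has at most $2^L$ elements.  Thus Proposition~\ref{prop:refit} applies, and the
new residual is again supported in the hull.  Since $U_1\ge\varepsilon$,
Proposition~\ref{prop:repair} applies and restores validity.  The total failure
probability is at most $3\lceil e^{2L}\rceil e^{-L^3}$.  Every envelope is a
maximum of $e^{O(L)}$ explicit functions, which justifies the operation count.

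Outside a set of measure $e^{-L^3}$, a round gives
$Qe^LU_2=Q^2e^{L-u/2}U\le U/e$.  The number of rounds exceeds
$Ld+\log(1/\varepsilon)$.  Hence the final envelope equals $\varepsilon/\eta$
outside a set of measure $\lceil e^{2L}\rceil e^{-L^3}$.  Validity gives
$\mu(W_g>\varepsilon/\eta)\le e^{-L^2}$.  The residual has at most $2^L$ terms,
and $2^L/\eta\le e^{L^4}$.
\end{proof}

\section{Jacobi expansions, approximate sparsity, and scope}
\label{sec:jacobi}

It remains to verify that the hypotheses cost only a logarithm of the degree.
Fix a Jacobi probability measure $\rho_1$ on $[-1,1]$, with density
proportional to $(1-x)^{a_1}(1+x)^{a_2}$, where $a_1,a_2>-1$.  Let $\psi_n$ be
its orthonormal polynomials, and put $\rho=\rho_1^{\otimes d}$.  Constants in
this section may depend on $a_1$ and $a_2$.

\subsection{Admissibility at arbitrary degree}

We use two classical facts \cite[Theorems 7.32.1 and 8.21.8]{Szego}.  First,
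$\norm{\psi_n}_\infty\le C(n+1)^C$.  Second, there are constants $\nu,\gamma$
and a positive continuous function $h$ on $J=[\pi/4,3\pi/4]$ such that,
uniformly on $J$,
\begin{equation}
f_n(t):=\psi_n(\cos t)/h(t)=\cos((n+\nu)t+\gamma)+o(1).
\label{eq:darboux}
\end{equation}

\begin{lemma}[Uniform separation of moduli]
\label{lem:moduli}
There is $c_0>0$ such that
$\rho_1\bigl(\bigl|\log|\psi_n/\psi_m|-b\bigr|>c_0\bigr)\ge c_0$ for all
$n\ne m$ and all real $b$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of triples $(n,m,b)$ with $n>m$ along which
$\log|\psi_n/\psi_m|-b\to0$ in probability.  If $n$ is bounded along a
subsequence, then $\psi_n^2$ is proportional to $\psi_m^2$ for some $n>m$,
which is impossible.  Thus $n\to\infty$.

The functions $f_n$ are uniformly bounded, so $f_n^2-e^{2b}f_m^2\to0$ in
measure on $J$.  Since $\inf_m\int_Jf_m^2>0$, the numbers $e^{2b}$ are bounded,
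and the convergence also holds in $L^1(J)$.  Pass to a subsequence on which
$e^{2b}\to\beta$ and each of $m$ and $n-m$ is constant or tends to infinity.
Multiply by $e^{-2\ii((n+\nu)t+\gamma)}$ and take weak limits, using
\eqref{eq:darboux} and the Riemann--Lebesgue lemma.  The term $f_n^2$ gives
$1/4$.  The term $e^{2b}f_m^2$ gives $0$ if $n-m\to\infty$, and
$\beta e^{-2\ii rt}/4$ if $n-m=r\ge1$.  Neither limit is identically $1/4$.
\end{proof}

\begin{proposition}[Jacobi systems are admissible]
\label{prop:admissible}
Let $0<\delta\le1/2$ and $L\ge C\log(2dp/\delta)$, with $C$ sufficiently large.
Put $\Omega_\ell=\{x\in[-1,1]:\min_{n\le p}|\psi_n(x)|\ge e^{-L}\}$, and let
$\mu$ be $\rho$ conditioned on $\Omega$.  Then $\rho(\Omega)\ge1-\delta/2$, and
the system is $L$-admissible.
\end{proposition}

\begin{proof}
Let $D=\max_{n\le p}\norm{\psi_n}_\infty$.  It is polynomial in $p$, so (H1)
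holds.  For $1\le n\le p$, the Christoffel--Darboux identity gives
\[
1\le\sum_{i<n}\psi_i^2=r_n(\psi_n'\psi_{n-1}-\psi_{n-1}'\psi_n),\qquad
r_n=\int x\psi_n\psi_{n-1}\,d\rho_1\in(0,1].
\]
Markov's inequality for derivatives then gives $1\le D|\psi_n'|+p^2D|\psi_n|$.
Hence $|\psi_n'|\ge1/(2D)$ wherever $|\psi_n|<e^{-L}$.  Since $\psi_n$ has at
most $n$ intervals of monotonicity, $\Omega_\ell^c$ has length at most
$4p^2De^{-L}$.  The Jacobi density belongs to $L^r$ for some $r>1$.  By
H\"older's inequality and the choice of $L$,
\[
\rho_1(\Omega_\ell^c)\le\min\Bigl\{\frac\delta{2d},\ \frac{c_0}2,\
\frac1{2(p+1)D^2}\Bigr\}.
\]
The first bound gives the estimate for $\rho(\Omega)$.  The second and
Lemma~\ref{lem:moduli} show that the variances in (H3) are at least $c_0^3/2$.
The third shows that the Gram matrix $\Gamma$ of
$\psi=(\psi_0,\ldots,\psi_p)^T$ under $\mu_\ell$ has all eigenvalues at least
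$1/2$.  Then $\chi=\Gamma^{-1}\psi$ satisfies $|\chi_n|\le2D\sqrt{p+1}$, which
proves (H2).
\end{proof}

\subsection{Recovery under noise and approximate sparsity}

In the next theorem the error $y-Y_\Sset(\xi)$ may depend arbitrarily on $\xi$.
It includes observation noise, weak modes in $\A$, and the part of the response
outside the candidate space.  We write $\norm\alpha_0$ for the number of
nonzero degrees of $\alpha$.

\begin{theorem}[Quasi-polynomial recovery from Monte Carlo data]
\label{thm:jacobi}
There is a constant $C$ with the following property.  Let
$Y_\Sset=\sum_{\alpha\in\Sset}c_\alpha\Psi_\alpha$, where
$\Sset\subset\{0,\ldots,p\}^d$, $|\Sset|\le s$, and $|c_\alpha|\le1$.  Suppose
that independent copies of $(\xi,y)$ are observed, with
\[
\xi\sim\rho,\qquad \E|y-Y_\Sset(\xi)|^2\le\varepsilon^2.
\]
Let $0<\varepsilon,\delta\le1/2$, let $L$ be an integer with
\[
L\ge C\bigl(\log(2s)\log(2dp)+\log(1/\delta)+\log\log(4/\varepsilon)\bigr),
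\]
and put $\Nn=\exp(CL^{11})$.  An algorithm using at most $\Nn$ observations and
operations returns, with probability at least $9/10$, coefficients
$\widehat c$ such that
\begin{align}
\rho\Bigl(\sum_{\alpha\in\A}|\widehat c_\alpha-c_\alpha|\,|\Psi_\alpha|
>\Nn\varepsilon\Bigr)&\le\delta,
\label{eq:main}\\
|\widehat c_\alpha-c_\alpha|&\le\Nn\varepsilon\,e^{L\norm\alpha_0}
\qquad(\alpha\in\A).
\label{eq:coefficients}
\end{align}
\end{theorem}

\begin{proof}
Use the system of Proposition~\ref{prop:admissible}, and let
$N_0=e^{O(L^{11})}$ bound the number of observations in
Theorem~\ref{thm:general}.  Draw $4N_0$ observations and discard those outside
$\Omega$.  With probability at least $0.99$, at least $N_0$ remain.  By
Chebyshev's inequality, also with probability at least $0.99$, all errors are
at most $\varepsilon'=20\sqrt{N_0}\,\varepsilon$.  The data then coincide with
those of the model whose error is truncated at $\varepsilon'$.

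Apply Theorem~\ref{thm:general} to that model.  We have
$e^{L^4}\varepsilon'\le\Nn\varepsilon$ and
$\rho(\Omega^c)+e^{-L^2}\le\delta$, which gives \eqref{eq:main}.  The sum in
\eqref{eq:main} is at most $\Nn\varepsilon$ at some point of $\Omega$.  Since
$\psi_0=1$, we have $|\Psi_\alpha|\ge e^{-L\norm\alpha_0}$ there.  This proves
\eqref{eq:coefficients}.
\end{proof}

\begin{corollary}[Exact recovery]
\label{cor:exact}
Suppose that $y=Y_\Sset(\xi)$ and $2^{-b}\le|c_\alpha|\le1$ on $\Sset$, where
$b\ge1$.  The support, its cardinality, and the coefficients are recovered
exactly, with probability at least $9/10$, from
\[
\exp\Bigl(O\bigl((\log(2s)\log(2dp)+\log(2b))^{11}\bigr)\Bigr)
\]
observations and operations.
\end{corollary}

\begin{proof}
Take $\delta=1/2$ and $\varepsilon=2^{-b-2}e^{-Ld}/\Nn$.  Then
$\log\log(4/\varepsilon)=O(\log(2bdL))$, so the condition on $L$ holds for some
$L=O(\log(2s)\log(2dp)+\log(2b))$.  By \eqref{eq:coefficients},
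$\Sset=\{\alpha:|\widehat c_\alpha|>2^{-b-1}\}$.  The modes in $\Sset$ are
linearly independent polynomials, so interpolation at $|\Sset|$ further
observations determines the coefficients almost surely.
\end{proof}

\subsection{Present scope and unresolved issues}

The guarantee \eqref{eq:main} measures a mode by its size on inputs that can
actually be observed.  A guarantee of this form is unavoidable.  If
$\rho(|c_\alpha\Psi_\alpha|>\varepsilon)\le1/(10N)$, then an error bounded by
$\varepsilon$ can erase the mode from all $N$ observations with probability
$9/10$.  The Legendre example of Section~\ref{sec:intro} thus shows that, with
quasi-polynomially many observations, a factor exponential in $\norm\alpha_0$
is needed in \eqref{eq:coefficients}.

Theorem~\ref{thm:general} does not require continuous inputs.  For independent
bits of fixed mean $r\in(0,1)\setminus\{1/2\}$, take $\psi_0=1$ and
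$\psi_1=(x-r)/\sqrt{r(1-r)}$.  The function $|\psi_1|$ is positive and
nonconstant, so (H1)--(H3) hold with $\chi_n=\psi_n$.  Sparse expansions in
this basis are therefore also identified in quasi-polynomial time.  Unbiased
bits and Fourier characters are excluded by (H3).

Three limitations remain.  We do not know whether polynomial time is possible.
We do not cover Hermite, Laguerre, or monomial systems of high individual
degree, for which we do not expect (H2) to hold with $L$ polylogarithmic in
$p$.  Finally, the exponent and constants rule out a direct implementation, and
for that reason no numerical experiments are reported.

\section{Conclusion}
\label{sec:conclusion}

The modes of a sparse Jacobi expansion can be identified from ordinary Monte
Carlo data at a cost that is quasi-polynomial in the sparsity, the dimension,
and the degree together.  Cancellation is handled by searching in an upper
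envelope of the terms.  Local certification keeps the residual sparse, and
repair keeps the envelope valid as it descends to the noise level.  The natural
next questions are a polynomial-time method and an extension to unbounded
inputs at high degree.

\appendix

\section{A random tensor-contraction estimate}

This appendix proves the linear-algebra estimate used in
Proposition~\ref{prop:step}.  The change of measure follows the idea of
\cite{BKS}.

\begin{proposition}
\label{prop:contraction}
Let $T\ne0$ be a real tensor of order $j$, and let $v$ be a unit vector with
$|\langle T,v^{\otimes j}\rangle|\ge\vartheta^j\norm T_F$, where $\vartheta>0$.
Choose one slot uniformly, contract all other slots with independent standard
Gaussian vectors, and multiply by a random sign.  The resulting vector $a$
satisfies
\[
\Pp\bigl(\langle a,v\rangle>\tfrac\vartheta2\norm a\bigr)
\ge\frac{9^{-j}e^{-2j/\vartheta^2}}{32j}.
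\]
\end{proposition}

\begin{proof}
Normalize $\norm T_F=1$.  Put $M=2/\vartheta^2$, $\Sigma=I+Mvv^T$, and
$Z_i=\langle T,(\Sigma^{\otimes i}\otimes I^{\otimes(j-i)})T\rangle$.  Then
$Z_0=1$ and $Z_j\ge M^j\vartheta^{2j}=2^j$.  Hence $Z_i\ge2Z_{i-1}$ for some
$i$.  Suppose that this slot is chosen.

Let $\Pp'$ be the law under which the first $i-1$ Gaussian vectors have mean
$\sqrt Mv$, and put $X=\langle a,v\rangle$.  Then
\[
\E'\norm a^2=Z_{i-1},\qquad M\,\E'X^2=Z_i-Z_{i-1}\ge\E'\norm a^2.
\]
For $E=\{X^2>\norm a^2/(2M)\}$, this gives $\E'[X^2\one_E]\ge\E'X^2/2$.

Every real Gaussian variable $Z$, of any mean, satisfies
$\E Z^4\le3(\E Z^2)^2$.  The variable $X$ is multilinear in independent
Gaussian vectors.  Applying this inequality one vector at a time, together with
Minkowski's inequality, gives $\E'X^4\le3^j(\E'X^2)^2$.  By the
Cauchy--Schwarz inequality, $\Pp'(E)\ge3^{-j}/4$.

The density $d\Pp'/d\Pp$ has second moment $e^{M(i-1)}$.  Hence
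$\Pp(E)\ge e^{-Mj}\Pp'(E)^2$.  The choices of slot and sign cost a further
factor $1/(2j)$.
\end{proof}

\end{document}
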